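\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Id}{\mathbf I}
\newcommand{\F}{\mathrm F}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\T}{\intercal}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Worst-Case Price of Heavy Tails\\ in Structured Covariance Estimation}
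\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For several familiar structures, a robust covariance estimator attains the sub-Gaussian rate once the one-dimensional projections have bounded kurtosis. We show that this is not a general principle and determine how far it can fail. Consider any compact convex class of $d\times d$ covariance matrices with eigenvalues bounded away from zero and infinity, any norm and any $n$. Up to logarithmic factors in $d$, the minimax risk of $n$ sub-Gaussian observations is attained with $d^{2/3}n$ observations of bounded kurtosis. The exponent $2/3$ cannot be lowered, even for the spectral norm. If the projections have bounded standardized moments of some order $p>4$, and $n$ exceeds a power of $d$ that depends on $p$, the factor drops to $\sqrt d$ and convexity is not needed. In that case $O(\sqrt d\,n)$ observations with nonsingular covariance can be transformed into $n$ vectors whose law is close in total variation to a mixture of i.i.d.\ sub-Gaussian samples with the same covariance. The factor $\sqrt d$ is optimal up to a constant. The estimators under four moments come from a minimax theorem and are not claimed to be computationally efficient.
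\end{abstract}

\noindent{\bf Keywords}: Aggregation, bounded kurtosis, comparison of experiments, covariance estimation, heavy-tailed data, minimax risk.

\section{Introduction}

A robust estimator of a large covariance matrix is usually built in two steps. The sample covariance matrix is replaced by a truncated version, and a procedure designed for sub-Gaussian data is applied to the result. \citet{Ke} carried out this program for bandable and low-rank covariance matrices and for sparse precision matrices. In each case four moments gave the known sub-Gaussian rate, up to a logarithm. For the bandable class they state the question that lies behind all three examples: do fourth moments alone permit the optimal sub-Gaussian rate?

We take up this question for general structures. Suppose that some accuracy is attainable with $n$ sub-Gaussian observations in $\R^d$, and that $N$ heavy-tailed observations are needed to match it. We call $N/n$ the {\it price} of heavy tails. The examples above suggest that the price is at most logarithmic. In fact it can be a power of $d$, and we identify the worst-case power in two settings.

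\begin{enumerate}
\item Under bounded kurtosis, the worst-case price over compact convex classes of well-conditioned matrices is $d^{2/3}$, up to logarithmic factors in the sample size and the risk. The upper bound holds for every such class, every seminorm and every $n$ (Theorem~\ref{thm:upper}). The lower bound holds for the spectral norm and every $n\ge d^3$, on a class that depends on $n$ (Theorem~\ref{thm:lower}).
\item Under bounded standardized moments of order $p>4$, and for $n$ larger than a power of $d$, the worst-case price is of order $\sqrt d$ (Theorem~\ref{thm:transform}). The upper bound comes from one transformation of the data, accurate in total variation. It therefore applies to every class of nonsingular matrices and every bounded loss. The lower bound holds even for sub-exponential data.
\end{enumerate}
The method also gives the optimal rate for aggregating $M$ candidate matrices in squared Frobenius norm. Under bounded kurtosis and bounded spectral norm, this rate is $d\sqrt{\log M}/n$ when $\log M\le\min(d,n)^2$ (Theorem~\ref{thm:agg}).

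Section~\ref{sec:example} exhibits a polynomial price in a standard model. Section~\ref{sec:four} treats bounded kurtosis, and Section~\ref{sec:more} treats higher moments. Section~\ref{sec:agg} contains the application to aggregation, and Section~\ref{sec:disc} lists what remains open. All proofs are in the supplementary material.

\subsection{Overview of the previous work}

Without structure, heavy tails cost only a constant factor in spectral norm. This was proved by \citet{AZ} and \citet{OR}, after \citet{MZ} obtained it up to a logarithm. Particular structures were treated by \citet{ABFL} and \citet{Ke}. Kronecker structures were studied by \citet{ZSK} and \citet{PR}, among others.

Less is known for general classes. For Gaussian data, the Frobenius risk is governed by metric entropy \citep{YB}. \citet{OJN} recently obtained near-minimax rates over star-shaped classes for corrupted Gaussian data. \citet{BM} estimate the quadratic forms $u^\T\Sigma u$ uniformly over an arbitrary set of directions, at the sub-Gaussian rate and under bounded kurtosis. This does not settle our question, because a structure may allow information to be pooled across directions. For mean estimation in $\ell_p$ norms, \citet{AACHLZ} found a gap between heavy-tailed and Gaussian rates when $n$ is at most logarithmic in $d$. The gaps found here occur at arbitrarily large sample sizes.

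Several ingredients of the proofs are borrowed. The scalar truncation bound is that of \citet{Catoni}, in the form used by \citet{Ke}. Bounding a conditional bias by mutual information follows \citet{RZ}, and choosing a good time by the chain rule follows \citet{Mon}. Lemma~\ref{lem:trace} resembles the tracing arguments of \citet{DSSUV}, which are used there for lower bounds. The construction behind Theorem~\ref{thm:lower} uses list-recoverable codes \citep{GI}. Theorem~\ref{thm:transform} compares experiments in the sense of \citet{LeCam}; see \citet{LBP} for explicit reductions between other models. Its key step uses the noncommutative little Grothendieck inequality \citep{Pisier,Haagerup}. Polynomial losses for fourth moments also arise in the computational problem of approximating the $2\to4$ norm \citep{HT}.

\subsection{Notation}

Let $\Sym^d$ be the space of symmetric $d\times d$ matrices, with inner product $\langle A,B\rangle=\tr(AB)$. We write $|x|$ for the Euclidean norm, $\|A\|_2$ and $\|A\|_\F$ for the spectral and Frobenius norms, $\Id$ for the identity matrix and $I(\cdot\,;\cdot)$ for mutual information. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

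For a set $\cF$ of covariance matrices, $p\ge4$ and $K\ge1$, let $\cH_{p,K}(\cF)$ be the set of centered laws with covariance $\Sigma\in\cF$ such that
\begin{equation}\label{eq:H}
(\E|\langle u,X\rangle|^p)^{4/p}\le K(u^\T\Sigma u)^2\quad\text{for all }u\in\R^d.
\end{equation}
For $p=4$ this says that every projection has kurtosis at most $K$. Let $\cG(\cF)$ be the set of centered laws with covariance $\Sigma\in\cF$ such that
\begin{equation}\label{eq:G}
\E\exp\langle u,X\rangle\le\exp(u^\T\Sigma u)\quad\text{for all }u\in\R^d.
\end{equation}
These are the sub-Gaussian laws with variance proxy twice the variance. Given a seminorm $\|\cdot\|$ on $\Sym^d$ and a set $\mathcal P$ of laws, define
\[
R_n(\mathcal P)=\inf_{\widehat\Sigma}\sup_{P\in\mathcal P}\E\|\widehat\Sigma-\Sigma_P\|,
\]
where $\widehat\Sigma$ is a possibly randomized function of $n$ i.i.d.\ observations from $P$. Finally, put $K_p=(\E|g|^p)^{8/p}$ for $g\sim\mathcal N(0,1)$, so that $K_4=9$.

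Our upper bounds extend to unknown means. The differences $(X_{2i-1}-X_{2i})/\sqrt2$ are centered, have the same covariance and satisfy \eqref{eq:H} with $4K$ in place of $K$.

\section{Motivating example: separable covariance matrices}\label{sec:example}

A common model for $m\times m$ matrix-valued data assumes that the covariance factors into a row part and a column part. Let $d=m^2$ with $m\ge2$, and
\[
\mathcal K=\{A\otimes B: A,B\in\Sym^m,\ \Id\preceq A,B\preceq2\Id\}.
\]

\begin{proposition}\label{prop:kron}
Under the spectral norm, for all $n\ge1$, $p\ge4$ and $K\ge K_p$,
\[
R_n(\cG(\mathcal K))\le C\sqrt{\frac{\log m}{n}}\qquad\text{and}\qquad R_n(\cH_{p,K}(\mathcal K))\ge c\min\Big\{1,\sqrt{\frac mn}\Big\}.
\]
\end{proposition}

The price is thus at least of order $\sqrt d/\log d$. A sub-Gaussian $m\times m$ matrix has spectral norm of order $\sqrt m$, even when its entries are dependent. Its energy must then be spread over about $m$ singular directions. A moment condition allows the observation to be the outer product of two Gaussian vectors, which has only one singular direction. This law has sub-exponential projections, so the loss is not caused by rare outliers.

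\section{The price of bounded kurtosis}\label{sec:four}

\subsection{An information inequality}

We first compare Gaussian and heavy-tailed data as sources of information about an arbitrary message.

\begin{theorem}\label{thm:info}
Let $U$ take finitely many values, and let $\Sigma_U$ have eigenvalues in $[1,b]$. Given $U$, let $X$ have a law in $\cH_{4,K}(\{\Sigma_U\})$, and let $Y_1,\dots,Y_n$ be i.i.d.\ $\mathcal N(0,\Sigma_U)$. Then
\[
I(U;Y_1,\dots,Y_n)\le C\,\{Kb^2\,d\,n\,I(U;X)\}^{2/3}.
\]
\end{theorem}

The bound does not depend on the number of values of $U$. The higher moments of $X$ may vary with $U$ in any way allowed by \eqref{eq:H}.

\subsection{Upper bound for convex classes}

\begin{theorem}\label{thm:upper}
Let $\cF\subset\Sym^d$ be compact and convex, with all eigenvalues in $[1,b]$, and let $\|\cdot\|$ be any seminorm. For an integer $L\ge0$, put $\alpha_L=2/\{3-(2/3)^L\}$. For every $n\ge1$ and every $N\ge C(L+1)Kb^2d^{\alpha_L}n$,
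\[
R_N(\cH_{4,K}(\cF))\le C\,2^L\,R_n(\cG(\cF)).
\]
\end{theorem}

Note that $\alpha_L\le2/3+(2/3)^L/3$. Taking $L$ to be a large constant, or $L=\lceil\log_{3/2}\log d\rceil$, gives the following result.

\begin{corollary}\label{cor:upper}
Let $\cF$ and $\|\cdot\|$ be as in Theorem~\ref{thm:upper}.
\begin{enumerate}
\item For each $\gamma>0$ there is a constant $C_\gamma$ such that $N\ge C_\gamma Kb^2d^{2/3+\gamma}n$ implies $R_N(\cH_{4,K}(\cF))\le C_\gamma R_n(\cG(\cF))$.
\item If $d\ge16$ and $N\ge CKb^2d^{2/3}n\log\log d$, then $R_N(\cH_{4,K}(\cF))\le C(\log d)^2R_n(\cG(\cF))$.
\end{enumerate}
\end{corollary}

The exponent arises as follows. Let $N=\lambda n$, and suppose that $h$ further nats would locate $\Sigma$ accurately. A typical new observation carries at most $h/N$ nats about this description. By Theorem~\ref{thm:info}, $n$ Gaussian observations then carry about $(dh/\lambda)^{2/3}$ nats at most. Since they suffice for estimation, they provide a shorter description. The shortening stops at $h\approx(d/\lambda)^2$. The remaining uncertainty costs $\sqrt{h/N}$ in spectral norm, which $n$ sub-Gaussian observations cannot resolve when $h\le\lambda$. This condition reads $\lambda\ge d^{2/3}$.

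\begin{remark}
Seminorms cover the estimation of any linear image of $\Sigma$, such as a submatrix or a partial trace. A bound that holds with probability $1-\delta$ follows by taking a metric median of estimators computed on $O(\log\delta^{-1})$ independent samples \citep{HS}.
\end{remark}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $d\ge C$, $n\ge d^3$ and $1\le\rho\le cd^{1/6}$. There is a compact convex set $\cF\subset\Sym^d$, with all eigenvalues in $[1,2]$, such that under the spectral norm
\[
R_N(\cH_{4,9}(\cF))>\rho\,R_n(\cG(\cF))\qquad\text{for all}\quad N\le\frac{c\,d^{2/3}\,n}{\rho^2(\log d)^3}.
\]
\end{theorem}

Hence $2/3$ cannot be replaced by a smaller exponent in either part of Corollary~\ref{cor:upper}. The extreme points of $\cF$ encode a message of about $d^{2/3}$ nats in two diagonal blocks. With sub-Gaussian data, the first block narrows the message down to a short list, and the second block selects from the list. With bounded kurtosis, the first block can be carried by rare observations, each of which reveals a single symbol of a codeword.

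\section{The price under higher moments}\label{sec:more}

With more than four moments and a large sample, the sample covariance matrix is approximately Gaussian, uniformly over the class. Its variance is determined by the fourth moments, so we begin by comparing these.

\begin{proposition}\label{prop:dom}
Suppose that $\E\langle u,X\rangle^4\le v^2$ for all unit vectors $u\in\R^d$. Then there is a finitely supported random matrix $B\in\Sym^d$ with $\|B\|_2\le1$ such that
\[
\E(X^\T AX)^2\le2v^2\sqrt d\,\big\{\|A\|_\F^2+\E\langle A,B\rangle^2\big\}\quad\text{for all }A\in\Sym^d.
\]
\end{proposition}

After multiplying $B$ by a random sign, the expression in braces is of the same order as $\var(Y^\T AY)$ for the sub-Gaussian mixture $Y\sim\mathcal N(0,\Id+B/4)$. One law for $Y$ serves all $A$ at once, and this allows us to transform the data.

\begin{theorem}\label{thm:transform}
For each $p>4$ there is a constant $c_p$ such that the following holds for all $K\ge1$ and $0<\delta<1$. If $n\ge(2Kd/\delta)^{c_p}$ and $N\ge CK\sqrt d\,n$, there is a randomized map $\Psi:(\R^d)^N\to(\R^d)^n$ with this property: for every nonsingular $\Sigma$ and every i.i.d.\ sample from a law in $\cH_{p,K}(\{\Sigma\})$, the law of $\Psi(X_1,\dots,X_N)$ is within total variation distance $\delta$ of a mixture of product laws $Q^{\otimes n}$ with $Q\in\cG(\{\Sigma\})$.

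Conversely, if $K\ge K_p$, $\delta\le1/10$ and $n\ge C$, no map with this property exists for $N\le c\sqrt d\,n$.
\end{theorem}

Every component of the mixture has covariance exactly $\Sigma$. Suppose that an estimator, test or confidence set fails with probability at most $\alpha$ over $\cG(\cF)$. Composed with $\Psi$, it fails with probability at most $\alpha+\delta$ over $\cH_{p,K}(\cF)$. Here $\cF$ is any set of nonsingular covariance matrices, and $\Psi$ does not depend on it.

\section{Application to aggregation in Frobenius norm}\label{sec:agg}

The main lemma behind Theorem~\ref{thm:info} also gives a risk bound that needs neither convexity nor a lower bound on the eigenvalues. For $1\le r\le d$, let $\mathcal E_r=\{\Sigma\in\Sym^d:0\preceq\Sigma\preceq\Id,\ \tr\Sigma\le r\}$.

\begin{theorem}\label{thm:agg}
For any $A_1,\dots,A_M\in\Sym^d$ and any $n\ge1$, there is an estimator such that, for every law in $\cH_{4,K}(\mathcal E_r)$,
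\[
\E\|\widehat\Sigma-\Sigma\|_\F^2\le\min_{j\le M}\|A_j-\Sigma\|_\F^2+CK\,\frac{r\sqrt{\log M}}{n}.
\]
Conversely, if $M\ge2$ and $\log M\le\min(r,n)^2$, there is a set $\cF\subset\mathcal E_r$ of at most $M$ matrices such that every estimator has maximal squared Frobenius risk at least $cr\sqrt{\log M}/n$ over $\cH_{4,9}(\cF)$.
\end{theorem}

Taking the $A_j$ to form an $\varepsilon$-net gives a bound for every subset of $\mathcal E_r$ in terms of its metric entropy. For comparison, the remainder is $\log(M)/n$ for well-conditioned Gaussian data. Robust pairwise comparisons with a union bound give only $r\log(M)/n$, since a quadratic form of unit Frobenius norm can have variance of order $r$.

\section{Discussion}\label{sec:disc}

The agreement between heavy-tailed and sub-Gaussian rates for bandable, sparse and low-rank models is a property of those models. Over all well-conditioned convex classes, the exponent of the price under bounded kurtosis is $2/3$. In large samples it falls to $1/2$ under any stronger moment condition of the form \eqref{eq:H}, and no finite number of moments lowers it further. These are worst-case statements, and they do not improve the known rates for classes whose price is already constant.

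Several questions remain. We do not know the exponent for nonconvex classes when $p=4$, or the exponent for $p>4$ when $n$ is small. The logarithms in Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} do not match. The class in Theorem~\ref{thm:lower} is built for the purpose, and we know of no standard model with a price above $\sqrt d$. Finally, we have no efficient algorithm for the estimators of Theorems~\ref{thm:upper} and~\ref{thm:agg}.

\newpage
\section*{Supplementary Material}
\appendix

We use Fano's and Pinsker's inequalities, net arguments and standard Gaussian concentration bounds without further comment; see \citet{Ver} for the last two. We also use the bound
\begin{equation*}
\KL\big(\mathcal N(0,A)\,\|\,\mathcal N(0,B)\big)\le\tfrac14\|A-B\|_\F^2\qquad\text{for }A,B\succeq\Id.\tag{KL}\label{eq:KL}
\end{equation*}
It holds because the left side is the Bregman divergence of $-\frac12\log\det$, whose Hessian has norm at most $\frac12$ on $\{A\succeq\Id\}$.

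\section{Proof of Proposition~\ref{prop:kron}}

\begin{lemma}\label{lem:kron}
For all $k,m,n\ge1$ there is a set $\mathcal A\subset\Sym^k$ of at most $2^{k^2}$ matrices with eigenvalues in $[1,2]$, and there are centered laws $P_A$ with covariance $A\otimes\Id_m$, such that every estimator based on $n$ observations satisfies
\[
\max_{A\in\mathcal A}\PP_A\big\{\|\widehat\Sigma-A\otimes\Id_m\|_\F^2\ge c\,km\min(1,k/n)\big\}\ge1/4 .
\]
Each $P_A$ satisfies \eqref{eq:H} with $K=K_p$ for every $p\ge4$. This remains true if zero coordinates or independent standard normal coordinates are appended.
\end{lemma}

\begin{proof}
Let $P_A$ be the law of $Y\otimes h$, with $Y\sim\mathcal N(0,A)$ and $h\sim\mathcal N(0,\Id_m)$ independent. Given $Y$, a projection is centered Gaussian, and its variance $s(Y)$ is a nonnegative constant plus a sum of squares of linear forms in $Y$. Minkowski's inequality gives $\|s(Y)\|_{L_{p/2}}\le\|g\|_{L_p}^2\E s(Y)$, and \eqref{eq:H} follows with $K=K_p$.

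Project $\widehat\Sigma$ orthogonally onto the matrices of the form $\widehat A\otimes\Id_m$. It then suffices to prove the lower bound $ck\min(1,k/n)$ for $\|\widehat A-A\|_\F^2$, given $n$ observations from $\mathcal N(0,A)$.

Let $D=k(k+1)/2$. At least half of the $2^D$ symmetric sign matrices $B$ have $\|B\|_2\le C_0\sqrt k$, for an absolute constant $C_0$. A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all sign matrices. So we can choose at least $e^{D/8}/2$ matrices obeying the norm bound, at pairwise Hamming distance at least $D/4$. Put $A=\frac32\Id+\epsilon B/(2C_0\sqrt k)$ with $\epsilon^2=c\min(1,k/n)$. All pairwise squared Frobenius distances are of order $\epsilon^2k$. For $k$ above an absolute constant, \eqref{eq:KL} and Fano's inequality give the claim. For smaller $k$, use the two matrices $(3\pm\epsilon)\Id/2$ and Pinsker's inequality.
\end{proof}

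The lower bound in the proposition follows from the lemma with $k=m$, since $\|\cdot\|_\F^2\le m^2\|\cdot\|_2^2$.

For the upper bound, view an observation as an $m\times m$ matrix $\mathbf X$. Each $u^\T\mathbf Xu'$ with $|u|=|u'|=1$ is sub-Gaussian with an absolute constant, so a net argument gives
\begin{equation}\label{eq:op}
\E\|\mathbf X\|_2^4\le Cm^2 .
\end{equation}
The matrix $Z=\mathbf X\mathbf X^\T/m$ has mean $A'=(\tr B/m)A$, and $\E\|Z\|_2^2\le C$. For fixed $Z_i\in\Sym^m$ and independent signs $\varepsilon_i$, the matrix Khintchine inequality \citep{Tropp} states that $\E\|\sum_i\varepsilon_iZ_i\|_2\le\{2\log(2m)\|\sum_iZ_i^2\|_2\}^{1/2}$. By symmetrization, the sample mean of $Z$ estimates $A'$ with expected spectral error at most $C\sqrt{\log(m)/n}$. The same holds for $\mathbf X^\T\mathbf X/m$ and $B'=(\tr A/m)B$.

Both $A'$ and $B'$ have eigenvalues in $[1,4]$, and projecting the estimates onto this set at most doubles their errors. On this set the map $(A',B')\mapsto mA'\otimes B'/\tr A'$ is Lipschitz in spectral norm, with an absolute constant. Its value at the true pair is $A\otimes B$. \qed

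\section{Proofs for Section~\ref{sec:four}}

\subsection{Preliminaries}\label{sec:prelim}

By a {\it Bayesian model} we mean the following. A parameter $\theta$ takes finitely many values. Given $\theta$, the vectors $X_1,X_2,\dots$ are i.i.d.\ with law $P_\theta$, and
\begin{equation}\label{eq:model}
\E_\theta XX^\T=\Sigma_\theta+\sigma^2\Id,\qquad\sup_{|u|=1}\E_\theta\langle u,X\rangle^4\le v^2,\qquad\E_\theta|X|^4\le w^2 .
\end{equation}
Here $\Sigma_\theta\succeq0$, and $\sigma\ge0$ and $v,w\ge1$ are constants. One may always take $w=vd$. Write $X^k=(X_1,\dots,X_k)$ and $\overline\Sigma_k=\E(\Sigma_\theta\mid X^k)$.

Conditioning on $X^t$ gives a new Bayesian model for the later observations. If $U$ takes finitely many values and is independent of the observations given $\theta$, we put $P_U=\E(P_\theta\mid U)$ and $\Sigma_U=\E(\Sigma_\theta\mid U)$. These again satisfy \eqref{eq:model}.

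\paragraph{Reduction to Bayesian models.}
Let $\cF$ be compact and convex, with $\|\Sigma\|_2\le b$ and $\tr\Sigma\le r$ on $\cF$, where $b,r\ge1$. Add independent $\mathcal N(0,\Id/d)$ noise to each observation. A finitely supported prior on $\cH_{4,K}(\cF)$ then gives a Bayesian model with $\sigma^2=1/d$, $v=C\sqrt Kb$ and $w=C\sqrt Kr$.

The noisy laws have densities. We may therefore regard estimators as the $\cF$-valued elements of $L_2$ of a standard Gaussian measure, which form a convex and weakly compact set. For a continuous convex loss, the risk at each law is convex and norm-continuous in the estimator, hence weakly lower semicontinuous.

The theorem of \citet{Fan} allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, when the payoff is convex and lower semicontinuous in the first variable and concave in the second. It therefore suffices to bound the Bayes risk in every such model. The same applies when a bounded function of the law is subtracted from the risk.

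\begin{lemma}\label{lem:replica}
In a Bayesian model, draw $\theta'$ from the posterior given $X^k$, independently of $\theta$ given $X^k$. Put $\Delta=\Sigma_\theta-\Sigma_{\theta'}$. For any random element $V$ on the same probability space,
\[
\E\|\E(\Delta\mid V)\|_2^2\le Cv^2\,I(\theta,\theta';V)/k .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$ and $t>0$. Let $\tau=v\sqrt{k/t}$ and $\widehat q=k^{-1}\sum_{i\le k}\min\{\langle u,X_i\rangle^2,\tau\}$. For $x\ge0$ we have $e^{\pm\min(x,1)}\le1\pm x+x^2$. Hence, with $q_\theta=u^\T\Sigma_\theta u+\sigma^2$,
\[
\E_\theta\exp\{\pm k(\widehat q-q_\theta)/\tau\}\le\exp(kv^2/\tau^2)=e^t .
\]
Markov's inequality gives $\PP(|\widehat q-q_\theta|\ge2v\sqrt{t/k})\le2e^{-t}$. The pairs $(\theta,X^k)$ and $(\theta',X^k)$ have the same law, so
\[
\PP\big(|u^\T\Delta u|\ge4v\sqrt{t/k}\big)\le4e^{-t}\quad\text{for all }t>0 .
\]
As $u^\T\Delta u$ has a symmetric law, it follows that $\E\exp(s\,u^\T\Delta u)\le\exp(Cs^2v^2/k)$ for all real $s$.

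Let $\mu_0$ be the law of $(\theta,\theta')$, and let $\mu$ be any other law for this pair. The variational formula for relative entropy gives $s\,\E_\mu u^\T\Delta u\le\KL(\mu\|\mu_0)+Cs^2v^2/k$. Optimizing over $s$ and then over $u$ yields $\|\E_\mu\Delta\|_2^2\le Cv^2\KL(\mu\|\mu_0)/k$. Take $\mu$ to be the conditional law given $V$, and average.
\end{proof}

\begin{lemma}\label{lem:trace}
In a Bayesian model, let $U$ take finitely many values and be independent of the observations given $\theta$. Then
\[
\E\langle\Sigma_U,\Sigma_\theta-\overline\Sigma_k\rangle\le Cvw\sqrt{I(U;X_1)/k}.
\]
In particular, $\E\|\Sigma_\theta-\overline\Sigma_k\|_\F^2\le Cvw\sqrt{I(\theta;X_1)/k}$.
\end{lemma}

\begin{proof}
Using fresh randomness, draw $\theta'$ as in Lemma~\ref{lem:replica}, and draw a vector $V$ from $P_U$. Then $(U,V)$ has the law of $(U,X_1)$, and $I(\theta,\theta';V)\le I(U;V)$ by data processing. Since $\E\Delta=0$,
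\[
\E\langle\Sigma_U,\Sigma_\theta-\overline\Sigma_k\rangle=\E\langle\Sigma_U+\sigma^2\Id,\Delta\rangle=\E V^\T\Delta V\le\E\big\{|V|^2\,\|\E(\Delta\mid V)\|_2\big\}.
\]
Now apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:replica}. For the last claim, take $U=\theta$ and use $\E\langle\overline\Sigma_k,\Sigma_\theta-\overline\Sigma_k\rangle=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}

We prove a version for Bayesian models. Let $U$ be as in Lemma~\ref{lem:trace}, with $\Sigma_U\succeq\Id$. Given $U$, let $Y=(Y_1,\dots,Y_n)$ be i.i.d.\ $\mathcal N(0,\Sigma_U)$. We claim that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:info}
I(U;Y)\le C_1\{nvw\,I(U;X_1)\}^{2/3}.
\end{equation}
The theorem is the case $\theta=U$, $\sigma=0$, $v=\sqrt Kb$ and $w=vd$.

Put $a=nvw\ge1$ and $\iota=I(U;X_1)$. If $\iota=0$, then $\Sigma_U$ is constant and there is nothing to prove. If $\iota\ge a^2$, then \eqref{eq:KL} and $\|\Sigma_U\|_\F^2\le\|\Sigma_U\|_2\tr\Sigma_U\le vw$ give $I(U;Y)\le a\le(a\iota)^{2/3}$.

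Otherwise, given $U$, draw $V^k=(V_1,\dots,V_k)$ i.i.d.\ from $P_U$, independently of $Y$. Use \eqref{eq:KL}, and then apply Lemma~\ref{lem:trace} to the model with parameter $U$:
\begin{align*}
I(U;Y)&\le I(U;V^k)+I(U;Y\mid V^k)\\
&\le k\iota+\tfrac n4\,\E\|\Sigma_U-\E(\Sigma_U\mid V^k)\|_\F^2\le k\iota+Ca\sqrt{\iota/k}.
\end{align*}
With $k=\lceil a^{2/3}\iota^{-1/3}\rceil$, this is at most $\iota+C(a\iota)^{2/3}$. Since $\iota<a^2$, we have $\iota\le(a\iota)^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\varepsilon>R_n(\cG(\cF))$. We use this hypothesis only through the two facts in Step 1.

\paragraph{Step 1: consequences of the sub-Gaussian bound.}
Round an estimator of risk at most $\varepsilon$ to the nearest point of a finite $\varepsilon$-net of $\cF$. This gives an estimator $T$ with finitely many values such that
\begin{equation}\label{eq:T}
\E\|T(Y)-\Sigma\|\le3\varepsilon\quad\text{whenever }Y\sim\mathcal N(0,\Sigma)^{\otimes n}\text{ and }\Sigma\in\cF .
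\end{equation}
We also claim that
\begin{equation}\label{eq:mod}
\|\Sigma-\Sigma'\|\le4\varepsilon\big(1+4\sqrt n\,\|\Sigma-\Sigma'\|_2\big)\quad\text{for all }\Sigma,\Sigma'\in\cF .
\end{equation}
Suppose first that $\kappa=\|\Sigma-\Sigma'\|_2$ satisfies $0<\kappa\le1/(4\sqrt n)$. Put $\Sigma_0=(\Sigma+\Sigma')/2$ and $B=(\Sigma-\Sigma')/(2\kappa)$. Let $\xi$ be a random sign with mean $\kappa$ or $-\kappa$, and let $X\sim\mathcal N(0,\Sigma_0+\xi B)$ given $\xi$. The covariance of $X$ is $\Sigma$ or $\Sigma'$, respectively. The matrices $\Sigma_0\pm B$ are positive definite and are dominated by both $2\Sigma$ and $2\Sigma'$, so both laws satisfy \eqref{eq:G}.

The relative entropy between the two $n$-samples is at most that between the signs, which is at most $4n\kappa^2\le1/4$. Their total variation distance is thus below $1/2$. The two risks of any estimator therefore add up to at least $\|\Sigma-\Sigma'\|/2$, which gives $\|\Sigma-\Sigma'\|\le4\varepsilon$. For larger $\kappa$, cut the segment from $\Sigma$ to $\Sigma'$ into $\lceil4\sqrt n\kappa\rceil$ equal pieces. This proves \eqref{eq:mod}.

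\paragraph{Step 2: shortening the description.}
Fix a Bayesian model as in the reduction of Section~\ref{sec:prelim}, with $v=C\sqrt Kb$ and $w=vd$. Put
\[
\Lambda=d^{\alpha_L},\quad k=\lceil v^2\Lambda n\rceil,\quad h_j=C_1^3d^2\Lambda^{-2+(2/3)^j},\quad e_j=3(2^{j+1}-1)\varepsilon .
\]
We construct deterministic times $t_j\le(j+1)k$ and random matrices $U_j$ with finitely many values. They will satisfy
\begin{equation}\label{eq:state}
I(\theta;U_j\mid X^{t_j})\le h_j\qquad\text{and}\qquad\E\|\Sigma_\theta-U_j\|\le e_j,
\end{equation}
and, given $\theta$, the pair $(U_j,X^{t_j})$ will be independent of the later observations. The $U_j$ are used only in the analysis.

Take $t_0=k$ and $U_0=T(Y)$, where $Y$ is a fresh sample from $\mathcal N(0,\Sigma_\theta)^{\otimes n}$. The posterior mean has no larger squared Frobenius risk than $k^{-1}\sum_iX_iX_i^\T-\sigma^2\Id$, whose risk is at most $w^2/k$. By \eqref{eq:KL},
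\[
I(\theta;U_0\mid X^k)\le\tfrac n4\,\E\|\Sigma_\theta-\overline\Sigma_k\|_\F^2\le nw^2/k\le d^2/\Lambda\le h_0 .
\]
Together with \eqref{eq:T}, this gives \eqref{eq:state} for $j=0$.

Suppose that $U=U_j$ and $t=t_j$ have been constructed. The chain rule and data processing give
\[
\sum_{s=t}^{t+k-1}I(U;X_{s+1}\mid X^s)=I(U;X^{t+k}\mid X^t)\le I(U;\theta\mid X^t)\le h_j .
\]
Choose $s$ in this range whose term is at most $h_j/k$. Let $S=\E(\Sigma_\theta\mid U,X^s)$, which lies in $\cF$ by convexity. Jensen's inequality gives $\E\|S-U\|\le e_j$, and so $\E\|\Sigma_\theta-S\|\le2e_j$.

Draw a fresh sample $Y$ from $\mathcal N(0,S)^{\otimes n}$, and set $U_{j+1}=T(Y)$ and $t_{j+1}=s$. The independence requirement holds by construction. By \eqref{eq:T}, $\E\|\Sigma_\theta-U_{j+1}\|\le2e_j+3\varepsilon=e_{j+1}$. Given $X^s$, the variables $\theta,U,Y,U_{j+1}$ form a Markov chain. Apply \eqref{eq:info} conditionally on $X^s$, and use concavity and $nvw/k\le d/\Lambda$:
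\[
I(\theta;U_{j+1}\mid X^s)\le I(U;Y\mid X^s)\le C_1(dh_j/\Lambda)^{2/3}=h_{j+1}.
\]
This completes the induction.

\paragraph{Step 3: removing the remaining uncertainty.}
Let $U=U_L$ and $t=t_L$. The choice of $\alpha_L$ gives $h_L=C_1^3\Lambda$. Using fresh randomness, draw $\theta'$ from the posterior given $X^{t+k}$. Then generate $U'$ from $(\theta',X^t)$, using the conditional law of $U$ given $(\theta,X^t)$.

The triples $(\theta,U,X^t)$ and $(\theta',U',X^t)$ have the same law. Given $X^t$, the matrices $U$ and $U'$ are produced from $\theta$ and $\theta'$ by independent channels. Hence $V=(U,U')$ satisfies $I(\theta,\theta';V\mid X^t)\le2h_L$.

Put $S=\E(\Sigma_\theta\mid V,X^t)$ and $S'=\E(\Sigma_{\theta'}\mid V,X^t)$. Both lie in $\cF$. As in Step 2, $\E\|\Sigma_\theta-S\|$ and $\E\|\Sigma_{\theta'}-S'\|$ are at most $2e_L$. Lemma~\ref{lem:replica}, applied conditionally on $X^t$, gives
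\[
\E\|S-S'\|_2^2\le Cv^2h_L/k\le C/n .
\]
By \eqref{eq:mod}, $\E\|S-S'\|\le C\varepsilon$. Jensen's inequality now yields
\[
\E\|\Sigma_\theta-\overline\Sigma_{t+k}\|\le\E\|\Sigma_\theta-\Sigma_{\theta'}\|\le4e_L+C\varepsilon\le C2^L\varepsilon .
\]
Since $t+k\le(L+2)k\le N$, this bounds the Bayes risk with $N$ observations in every model. Apply the reduction of Section~\ref{sec:prelim}, and let $\varepsilon$ decrease to $R_n(\cG(\cF))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $k=\lfloor(d/2)^{1/3}\rfloor$, which we assume to be large, and let
\[
D=k^3,\qquad J=k^2,\qquad q=D^4,\qquad\ell=D^3,\qquad M=\lceil e^J\rceil .
\]
We work in $\R^{2D}$ and give any remaining coordinates identity covariance. A {\it cell} is a pair $\alpha\in[J]\times[q]$, where $[J]=\{1,\dots,J\}$. There are at most $D^5$ cells. The {\it graph} of a word $f\in[q]^J$ consists of the cells $(a,f(a))$ with $a\in[J]$.

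\paragraph{Step 1: the class.}
For each cell, let $G_\alpha$ be an independent $J\times D$ standard Gaussian matrix. Put $S_\alpha=G_\alpha^\T G_\alpha/J$ and $T_\alpha=S_\alpha-\Id$. With probability tending to one as $k\to\infty$, the following statements hold.
\begin{enumerate}
\item[(a)] For all cells $\alpha\ne\gamma$, we have $\|T_\alpha\|_2\le4k$, $ck^4\le\|T_\alpha\|_\F^2\le Ck^4$ and $|\langle T_\alpha,T_\gamma\rangle|\le Ck\sqrt{\log D}$.
\item[(b)] For every word $f$ and every unit vector $u$,
\[
\Big\|\frac1J\sum_aT_{a,f(a)}\Big\|_2\le\frac C{\sqrt k}\qquad\text{and}\qquad\frac1J\sum_a(u^\T S_{a,f(a)}u)^2\le C_0 .
\]
\item[(c)] For every unit vector $x$, at most $D$ cells have $|x^\T T_\alpha x|>C\sqrt{\log D}/k$.
\end{enumerate}

For (a), the singular values of $G_\alpha$ lie in $[\sqrt D/2,2\sqrt D]$ with probability at least $1-2e^{-cD}$. Then $S_\alpha$ has $J$ eigenvalues in $[k/4,4k]$, and the others vanish. Given $T_\alpha$, the Hanson--Wright inequality bounds $|\langle T_\alpha,T_\gamma\rangle|$ by $C(\|T_\alpha\|_\F\sqrt{t/J}+\|T_\alpha\|_2t/J)$ with probability at least $1-2e^{-t}$. Take $t=11\log D$.

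For (b), there are $q^J\le e^D$ words. The first bound is the usual one for the sample covariance of $J^2=kD$ Gaussian vectors, and it fails with probability at most $2e^{-2D}$ for each word. For the second, consider $(\sum_a|G_{a,f(a)}u|^4)^{1/4}$. It is a seminorm in $u$. For a fixed unit vector $u$, it is a $1$-Lipschitz function of the Gaussian entries, with mean at most $(3J^3)^{1/4}\le2\sqrt D$. A union bound over all words and a $1/2$-net shows that it is at most $C\sqrt D$ throughout. Since $J^3=D^2$, the second bound follows.

For (c), take a $k^{-2}$-net of the sphere with at most $D^D$ points. At a fixed point, the variables $x^\T T_\alpha x$ are independent copies of $\chi_J^2/J-1$. Each exceeds $C\sqrt{\log D}/k$ in absolute value with probability at most $D^{-7}$. The probability that $D$ of them do so at some net point is at most $(D\cdot D^5\cdot D^{-7})^D$. Moving off the net changes $x^\T T_\alpha x$ by at most $8/k$.

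Fix matrices satisfying (a)--(c). Also fix words $f_1,\dots,f_M$ and unit vectors $z_1,\dots,z_M\in\R^D$ with the following properties.
\begin{enumerate}
\item[(d)] A set of at most $\ell$ cells contains the graph of $f_j$ for at most $\ell$ indices $j$.
\item[(e)] For $i\ne j$, we have $|\langle z_i,z_j\rangle|\le C/\sqrt k$.
\end{enumerate}
Independent uniform choices work. Indeed, (d) fails with probability at most $\{Jq\,M(\ell/q)^J\}^\ell<1$, and (e) follows from concentration on the sphere because $\log M\le2D/k$.

Let $\eta=c_0/\rho$, where the small absolute constant $c_0$ is chosen at the end. We take the constant in the assumption on $\rho$ small enough that $\eta\ge k^{-1/2}$. For a large absolute constant $C_2$, put
\[
\beta=\frac{C_2\log D}{\eta\sqrt n},\qquad\Sigma_j=\diag\Big(\Id+\frac\beta J\sum_aS_{a,f_j(a)},\ \ \Id+\beta z_jz_j^\T\Big).
\]
Let $\cF$ be the convex hull of $\Sigma_1,\dots,\Sigma_M$. Since $n\ge k^9$, the number $\beta$ tends to zero as $k\to\infty$, and all eigenvalues lie in $[1,2]$. By (b), the spectral diameter of $\cF$ is at most $C\beta$. We write $X=(X',X'')$ for the two blocks of an observation.

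\paragraph{Step 2: lower bound under bounded kurtosis.}
Let $\xi$ be Bernoulli with mean $\pi=C_0\beta^2$, and let $a$ be independent and uniform on $[J]$. Given these, let $X$ be centered Gaussian with covariance
\[
\diag\big(\Id+\xi(\beta/\pi)S_{a,f_j(a)},\ \ \Id+\beta z_jz_j^\T\big).
\]
The resulting law has covariance $\Sigma_j$. The conditional variance of a unit projection has mean at least one. By (b), its variance is at most $C_0\beta^2/\pi=1$. The kurtosis is therefore at most $6$.

Let $j$ be uniform on $[M]$. An observation can be generated from $(\xi,a,\xi f_j(a),X'')$ without knowledge of $j$. By \eqref{eq:KL},
\[
I(j;X)\le\pi\log q+\beta^2/4\le C\beta^2\log D .
\]
If $N\le cJ/(\beta^2\log D)$, Fano's inequality shows that every guess of $j$ is wrong with probability at least $1/2$. This range contains the one in the theorem. By (e), $\|\Sigma_i-\Sigma_j\|_2\ge\beta/2$ for $i\ne j$. Hence
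\begin{equation}\label{eq:low}
R_N(\cH_{4,9}(\cF))\ge\beta/8 .
\end{equation}

\paragraph{Step 3: screening with sub-Gaussian data.}
Let $X$ have a law in $\cG(\cF)$, and fix a representation $\Sigma=\sum_j\omega_j\Sigma_j$ by a probability vector $\omega$. Let $W_\alpha$ be the total weight of the indices $j$ for which the graph of $f_j$ contains $\alpha$. Then $\sum_\alpha W_\alpha=J$, and $X'$ has covariance $(1+\beta)\Id+(\beta/J)\sum_\gamma W_\gamma T_\gamma$. Define
\[
Y_\alpha=\frac{J\,X'^\T T_\alpha X'}{\|T_\alpha\|_\F^2},\qquad\nu_\alpha=\frac{J(1+\beta)\tr T_\alpha}{\|T_\alpha\|_\F^2}.
\]
By (a), for large $k$,
\begin{equation}\label{eq:mean}
|\E Y_\alpha-\nu_\alpha-\beta W_\alpha|\le C\beta\sqrt{\log D}/k\le\beta\eta/8 .
\end{equation}

We always have $|Y_\alpha|\le C|X'|^2/k$, and \eqref{eq:G} gives $\E|X'|^8\le CD^4$. Thus $\E Y_\alpha^4\le Ck^8$. By (c), for each value of $X'$, all but $D$ cells satisfy $|Y_\alpha|\le C|X'|^2\sqrt{\log D}/D$. Consequently,
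\[
\E Y_\alpha^2\le C\log D+y_\alpha,\qquad\text{where }y_\alpha\ge0\text{ and }\sum_\alpha y_\alpha\le CD^3/k^2=Ck^7 .
\]
So there is a known level $\tau\le C\log D$ such that all but $Ck^7$ cells have $\E Y_\alpha^2\le\tau$.

We use the median-of-means estimator with $\lceil C\log D\rceil$ blocks. From $\lfloor n/2\rfloor$ observations, it estimates the mean of a variable $Z$ to within $C\sqrt{\var(Z)\log(D)/n}$, with probability at least $1-D^{-7}$. It does not require knowledge of the variance. We shall make at most $2D^5+\ell$ such estimates, so all are accurate with probability at least $1-1/D$. We argue on this event.

From the first half of the sample, compute estimates $\widehat\mu_\alpha$ of $\E Y_\alpha$ and $\widehat s_\alpha$ of $\E Y_\alpha^2$. Since $n\ge k^9$, we have $|\widehat s_\alpha-\E Y_\alpha^2|\le Ck^4\sqrt{\log(D)/n}\le1$. Put $\widehat W_\alpha=(\widehat\mu_\alpha-\nu_\alpha)/\beta$ and
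\[
\mathcal S=\{\alpha:\widehat s_\alpha>\tau+1\ \text{ or }\ \widehat W_\alpha\ge\eta/2\}.
\]
If $\widehat s_\alpha\le\tau+1$, then $\E Y_\alpha^2\le\tau+2$. In that case \eqref{eq:mean} gives
\[
|\widehat W_\alpha-W_\alpha|\le\frac\eta8+\frac{C\log D}{\beta\sqrt n}\le\frac\eta4,
\]
provided that $C_2$ is large enough. It follows that $\mathcal S$ contains every cell with $W_\alpha\ge\eta$, and that $|\mathcal S|\le Ck^7+4J/\eta\le\ell$.

Let $\mathcal J$ be the set of $j$ for which the graph of $f_j$ lies in $\mathcal S$. It contains every $j$ with $\omega_j\ge\eta$, and $|\mathcal J|\le\ell$ by (d). Off the good event, if $|\mathcal S|>\ell$, the estimator simply returns $\Sigma_1$.

\paragraph{Step 4: selection from the list.}
By (e), $|\E\langle z_j,X''\rangle^2-1-\beta\omega_j|\le C\beta/k$. The second half of the sample therefore gives estimates $\widehat\omega_j$ with $|\widehat\omega_j-\omega_j|\le\eta$ for $j\in\mathcal J$. Set $\widehat\omega_j=0$ for the other indices. Let $\widetilde\omega$ be a probability vector nearest to $\widehat\omega$ in the supremum norm, and return $\widehat\Sigma=\sum_j\widetilde\omega_j\Sigma_j$.

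The numbers $x_j=\widetilde\omega_j-\omega_j$ satisfy $|x_j|\le2\eta$, $\sum_j|x_j|\le2$ and $\sum_jx_j=0$. By (b), the error in the first block is at most $C\beta/\sqrt k$. In the second block it is at most $\beta\|\sum_j|x_j|z_jz_j^\T\|_2$. This norm equals that of the Gram matrix with entries $|x_ix_j|^{1/2}\langle z_i,z_j\rangle$. The diagonal entries are at most $2\eta$, and by (e) the off-diagonal part has Frobenius norm at most $C/\sqrt k$.

The failure event contributes at most $C\beta/D$ to the risk. Thus $R_n(\cG(\cF))\le C_3\eta\beta$, where $C_3$ does not depend on $c_0$. Choose $c_0=1/(16C_3)$ and compare with \eqref{eq:low}. \qed

\section{Proofs for Section~\ref{sec:more}}

Sans-serif letters denote linear operators on the Euclidean space $\Sym^d$. In particular, $\mathsf I$ is the identity operator. We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm of such operators.

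\subsection{Proof of Proposition~\ref{prop:dom}}

Define $\mathsf M$ by $\langle A,\mathsf MA\rangle=\E(X^\T AX)^2$. The operators $\E\langle B,\cdot\rangle B$, with $B$ finitely supported and $\|B\|_2\le1$, form a compact convex set. By the finite-dimensional minimax theorem, it suffices to show that every $\mathsf Q\succeq0$ satisfies
\begin{equation}\label{eq:dual}
\tr(\mathsf{QM})\le2v^2\sqrt d\,(\tr\mathsf Q+q),\qquad\text{where }q=\max_{\|B\|_2\le1}\langle B,\mathsf QB\rangle .
\end{equation}

The noncommutative little Grothendieck inequality \citep{Pisier,Haagerup} states the following. For every bounded linear map $T$ from a $C^*$-algebra to a Hilbert space, there are states $\varphi_1,\varphi_2$ such that
\[
\|Tx\|^2\le\|T\|^2\{\varphi_1(x^*x)+\varphi_2(xx^*)\}\quad\text{for all }x .
\]
Apply it to the complexification of $x\mapsto\mathsf Q^{1/2}(x+x^\T)/2$, defined on the complex $d\times d$ matrices. Taking entrywise real or imaginary parts does not increase the spectral norm, so $\|T\|^2\le2q$. Let $H_0$ be the real part of the average of the two density matrices, and let $H=(H_0+\Id/d)/2$. Then $H\succ0$, $\tr H=1$ and
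\[
\langle B,\mathsf QB\rangle\le8q\tr(HB^2)\quad\text{for all }B\in\Sym^d .
\]

Define $\mathsf JB=H^{1/2}B+BH^{1/2}$. In an eigenbasis of $H$, with eigenvalues $h_i$, this operator multiplies $B_{ij}$ by $\sqrt{h_i}+\sqrt{h_j}$. Hence $\mathsf J\succ0$ and $\|\mathsf JB\|_\F^2\ge2\tr(HB^2)$, so $\mathsf Q\preceq4q\mathsf J^2$. It follows that
\[
\|\mathsf J^{-1/2}\mathsf Q\mathsf J^{-1/2}\|_\HS^2=\tr\{(\mathsf Q\mathsf J^{-1})^2\}\le\tr(\mathsf Q\mathsf J^{-2}\mathsf Q)\le4q\tr\mathsf Q\le(q+\tr\mathsf Q)^2 .
\]
Next, let $\widetilde X$ be an independent copy of $X$. We use the bound $\E\langle X,x\rangle^2\langle X,y\rangle^2\le v^2|x|^2|y|^2$ twice to obtain
\begin{align*}
\|\mathsf J^{1/2}\mathsf M\mathsf J^{1/2}\|_\HS^2&=\E\langle XX^\T,\mathsf J(\widetilde X\widetilde X^\T)\rangle^2=4\,\E\langle X,\widetilde X\rangle^2\langle X,H^{1/2}\widetilde X\rangle^2\\
&\le4v^2\,\E|\widetilde X|^2|H^{1/2}\widetilde X|^2\le4v^4d .
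\end{align*}
The Cauchy--Schwarz inequality for these two operators gives \eqref{eq:dual}. \qed

\subsection{Proof of Theorem~\ref{thm:transform}}

For the first assertion we may assume that $p\le6$. Call a quantity {\it negligible} if it is at most $a(Kd)^an^{-1/a}$, for some $a>0$ depending only on $p$. For large $c_p$, the finitely many negligible quantities below add up to at most $\delta$. Use three blocks of $k=\lceil C_0K\sqrt d\,n\rceil$ observations each, where $C_0$ is a large absolute constant. If a step cannot be carried out, $\Psi$ returns zeros.

\paragraph{Step 1: whitening.}
Let $S_0$ be the average of $X_iX_i^\T$ over the first block. Then $\E\|\Sigma^{-1/2}S_0\Sigma^{-1/2}-\Id\|_\F^2\le Kd^2/k$. Outside an event of negligible probability, $S_0$ is therefore invertible and
\[
\Delta=S_0^{-1/2}\Sigma S_0^{-1/2}-\Id\quad\text{satisfies}\quad\|\Delta\|_\F\le n^{-2/5}\le1/5 .
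\]
Condition on such a block. Multiply the remaining data by $S_0^{-1/2}$, and multiply the final output by $S_0^{1/2}$. Conditions \eqref{eq:H} and \eqref{eq:G} are preserved by linear maps, so we may assume that $\Sigma=\Id+\Delta$.

\paragraph{Step 2: a sub-Gaussian reference law.}
Let $\mathsf C$ be the covariance operator of $XX^\T$. It lies in the bounded set $\mathcal C$ of all such operators for laws with $\sup_{|u|=1}\E\langle u,X\rangle^4\le2K$. Estimate it by its empirical version on the second block, and let $\widehat{\mathsf C}$ be the nearest point in a finite $1/n$-net of $\mathcal C$.

For independent centered $\xi_i$ and $1\le r\le2$, we have $\E|\sum_i\xi_i|^r\le2\sum_i\E|\xi_i|^r$ \citep{vBE}. Apply this with $r=p/4$ to the monomials of degree four, and with $r=2$ to those of degree two. It shows that $\|\widehat{\mathsf C}-\mathsf C\|_\HS$ is negligible outside an event of negligible probability. Condition on such a block.

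Since $\widehat{\mathsf C}\in\mathcal C$, Proposition~\ref{prop:dom} provides a random $B$ with $\|B\|_2\le1$ and
\[
\langle A,\widehat{\mathsf C}A\rangle\le4K\sqrt d\,\{\|A\|_\F^2+\E\langle A,B\rangle^2\}\quad\text{for all }A\in\Sym^d.
\]
After multiplying $B$ by a random sign, we have $\E B=0$. Let $Q_0$ be the law of $Y=(\Id+B/4)^{1/2}\zeta$, where $\zeta$ is independent of $B$ and uniform on $[-\sqrt3,\sqrt3]^d$. This law is symmetric and has covariance $\Id$. Moreover, $|Y|^2\le4d$ and $\E e^{\langle u,Y\rangle}\le e^{5|u|^2/8}$.

Let $\mathsf G$ be the covariance operator of $YY^\T$. A direct calculation gives $\var(\zeta^\T A\zeta)\ge\frac45\|A\|_\F^2$. Conditioning on $B$, we obtain
\[
\langle A,\mathsf GA\rangle\ge\tfrac1{16}\{\|A\|_\F^2+\E\langle A,B\rangle^2\}.
\]
For large $C_0$, the operator $\mathsf V=k\mathsf G/(4n)$ therefore satisfies $\mathsf V\succeq\widehat{\mathsf C}+\mathsf I$.

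\paragraph{Step 3: a Gaussian observation of $\Delta$.}
Let $S$ be the average of $X_iX_i^\T$ over the third block. Put $W=\sqrt k(S-\Id)+\Xi$, where $\Xi\sim\mathcal N(0,\mathsf V-\widehat{\mathsf C})$ is independent of the data.

Let $0\le f\le1$ be measurable. Since $\Xi$ has covariance at least $\mathsf I$, the function $x\mapsto\E f(x+\Xi)$ has second and third derivatives bounded by an absolute constant along every unit direction. Its second-order Taylor remainder at an increment $z$ is thus at most $C\min(\|z\|_\F^2,\|z\|_\F^3)\le C\|z\|_\F^{p/2}$.

Replace the summands $(X_iX_i^\T-\Sigma)/\sqrt k$, one at a time, by Gaussian matrices with the same covariance. This changes $\E f(W)$ by at most $C(\sqrt Kd)^{p/2}k^{1-p/4}$, which is negligible. The resulting law is $\mathcal N(\sqrt k\Delta,\mathsf V-\widehat{\mathsf C}+\mathsf C)$. By \eqref{eq:KL} and Pinsker's inequality, it is within total variation distance $\|\widehat{\mathsf C}-\mathsf C\|_\HS$ of $\mathcal N(\sqrt k\Delta,\mathsf V)$. At negligible cost, we may therefore assume that $W\sim\mathcal N(\sqrt k\Delta,\mathsf V)$.

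\paragraph{Step 4: producing the output.}
Draw independent $Y_i,Y_i'\sim Q_0$ for $i\le n$, and put
\[
A_i=\mathsf G^{-1}(Y_iY_i^\T-Y_i'Y_i'^\T),\qquad t_i=\langle A_i,\Delta\rangle .
\]
Then $|t_i|\le Cdn^{-2/5}\le1/4$. The matrices $\mathsf G^{1/2}A_i$ are i.i.d.\ and centered, with covariance operator $2\mathsf I$ and Frobenius norm at most $Cd$. By Chebyshev's inequality, their empirical second-moment operator has norm at most $5/2$ outside an event of negligible probability.

Given the $Y_i$ and $Y_i'$, the observable variables $\sqrt{\pi/(2k)}\,\langle A_i,W\rangle$ are jointly Gaussian. Their means are $\sqrt{\pi/2}\,t_i$, and their covariances are $\pi\langle A_i,\mathsf GA_j\rangle/(8n)$. Under the bound just obtained, their covariance matrix has norm at most $5\pi/16<1$. Add independent Gaussian noise to make this matrix the identity. Output $Y_i$ if the $i$th resulting variable is positive, and output $Y_i'$ otherwise.

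These choices are conditionally independent, and $Y_i$ is chosen with probability $\Phi(\sqrt{\pi/2}\,t_i)=(1+t_i)/2+O(|t_i|^3)$, where $\Phi$ is the standard normal distribution function. The sum $\sum_i|t_i|^3\le Cd^3n^{-1/5}$ is negligible. If the probabilities were exactly $(1+t_i)/2$, the outputs would be i.i.d.\ with law
\[
Q(dy)=\{1+\langle yy^\T-\Id,\mathsf G^{-1}\Delta\rangle\}\,Q_0(dy).
\]
This law is symmetric, and its covariance is $\Id+\mathsf G\mathsf G^{-1}\Delta=\Sigma$. Its density with respect to $Q_0$ is at most $5/4$. Hence
\[
\E_Qe^{\langle u,Y\rangle}=\E_Q\cosh\langle u,Y\rangle\le1+\tfrac54\big(e^{5|u|^2/8}-1\big)\le e^{25|u|^2/32}\le e^{u^\T\Sigma u}.
\]
Thus $Q\in\cG(\{\Sigma\})$. Averaging over the first two blocks gives the required mixture, where we use $Q=\mathcal N(0,\Sigma)$ on the exceptional events.

\paragraph{The converse.}
Let $m=\lfloor\sqrt d\rfloor$. Take the laws of Lemma~\ref{lem:kron} with $k=m$ and sample size $N$, padded with standard normal coordinates. Suppose that $\Psi$ exists. View the first $m^2$ coordinates of each output as a matrix $\mathbf X$, and let $\widehat A$ be the average of $\mathbf X\mathbf X^\T/m$.

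Under each component of the mixture, $\widehat A$ is unbiased for $A$, and \eqref{eq:op} gives $\E\|\widehat A-A\|_\F^2\le Cm/n$. By Markov's inequality, the actual outputs satisfy $\|(\widehat A-A)\otimes\Id_m\|_\F^2<Cm^2/n$ with probability at least $9/10-\delta\ge4/5$. Lemma~\ref{lem:kron} then forces $\min(1,m/N)\le C/n$. For $n$ above an absolute constant, this gives $N\ge cmn$. \qed

\section{Proof of Theorem~\ref{thm:agg}}

Use the reduction of Section~\ref{sec:prelim} for the class $\mathcal E_r$, with $\min_j\|A_j-\Sigma\|_\F^2$ subtracted from the risk. Here $vw\le CKr$. In a Bayesian model, let $U$ be the index of a matrix $A_j$ nearest to $\Sigma_\theta$, and let $k=\lceil n/2\rceil$. By the chain rule, some $s\in\{0,\dots,k-1\}$ satisfies $I(U;X_{s+1}\mid X^s)\le\log(M)/k$. Note that $s+k\le n$.

Put $S=\E(\Sigma_\theta\mid U,X^s)$ and $Z=\Sigma_\theta-\overline\Sigma_{s+k}$. Lemma~\ref{lem:trace}, applied conditionally on $X^s$, and Jensen's inequality give $\E\langle S,Z\rangle\le CKr\sqrt{\log M}/k$. Therefore
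\[
\E\|Z\|_\F^2=\E\langle\Sigma_\theta-S,Z\rangle+\E\langle S,Z\rangle\le\tfrac12\E\|\Sigma_\theta-S\|_\F^2+\tfrac12\E\|Z\|_\F^2+CK\frac{r\sqrt{\log M}}{k}.
\]
Conditional expectation minimizes squared error, so $\E\|\Sigma_\theta-S\|_\F^2\le\E\|\Sigma_\theta-A_U\|_\F^2$. Rearranging proves the upper bound.

For the lower bound, apply Lemma~\ref{lem:kron} with $k=\lfloor\min(r,\sqrt{\log_2M})\rfloor$ and $m=\lfloor r/k\rfloor$. Divide the observations by $\sqrt2$ and append zero coordinates. This gives at most $M$ covariance matrices, all in $\mathcal E_r$. Since $km\ge r/2$, $k\ge c\sqrt{\log M}$ and $\sqrt{\log M}\le n$, the claim follows. \qed

\end{document}
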